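# Online Algorithms with Nearly Exchangeable Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun et al. proposed the distributionally-robust competitive ratio (DRCR) to interpolate between average-case and worst-case analysis, and optimized it for two problems governed by a single number. We determine this interpolation when the prediction is a whole request sequence, and its quality is the number $K$ of bits by which it fails to be exchangeable with the input. For *every* online covering problem, the optimal DRCR is $\Theta(\alpha+\rho(K))$, with universal constants. Here $\alpha$ is the optimum at $K=0$ and $\rho(K)$ is the worst-case ratio on $K$ requests. One algorithm attains this for all $K$ at once. Online search obeys a different law: with $L$ price scales, the optimum is $\Theta(1+\sum_{j\le L}\min\{1,K/j\})$, and attaining it requires information about $K$. For independent prices and a known law of the maximum, the optimal constant is exactly $e^2$.

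## 1 Introduction

Sun et al. [1] asked how online algorithms should use uncertainty quantification (UQ). They measured an algorithm by its DRCR, its worst expected ratio over the distributions compatible with the UQ. They found optimal algorithms for ski rental and online search, given an interval for one critical value.

Their work leaves two obstacles. In problems such as network design, no single value summarizes the input. Moreover, conformal UQ rests on exchangeability, and they note that suitable ambiguity sets may be hard to formulate when it fails. We address both by taking a calibration sequence as the prediction and its failure of exchangeability as the quantified uncertainty. This leads to our question:

> *How does the optimal DRCR grow from its average-case value to its worst-case value as exchangeability is lost?*

We give three answers.

**An interpolation law for all covering problems.** Up to universal constants, one bit of non-exchangeability costs as much as one adversarial request (Theorem 1). This holds separately for each problem, down to each fixed graph or set system, and the length of the input plays no role. We obtain tight polynomial-time ratios of $\Theta(\log K)$ for Steiner tree and forest and $\Theta(\log K/\log\log K)$ for facility location.

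**An algorithm that needs no knowledge of the quality.** Our covering algorithm is not told $K$. It also tolerates a constant-factor shift in the distribution of every request (Theorem 2). Its main step is to discard outliers from the prediction and train on a random part of the rest. The subsampling reduces the information leaked by $k$ outliers from order $k\log n$ bits to $O(k)$ bits.

**A different law for online search.** With prices in $[m,M]$, a single bit raises the optimal DRCR from $O(1)$ to $\Theta(\log\log(M/m))$. We determine the whole curve and show that knowing the quality has unbounded value (Theorem 4). We also find the exact constant for independent prices (Theorem 3).

### 1.1 Related Literature

**Algorithms with predictions.** Yoshinaga and Kawase [2] study how the DRCR of [1] depends on prediction accuracy. For a predicted request set with $\Delta$ errors, $O(\log\Delta)$ ratios are known for several graph problems [3, 4]. This is a deterministic special case of our model, although [3] also allows metric displacements. We borrow from [3] the idea of buying partial solutions under a doubling budget.

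**Stochastic inputs and samples.** For i.i.d. Steiner tree, Garg et al. [5] obtained a constant ratio of expectations and an $O(\log\log n)$ expected ratio. Covering with a sample is studied in [6, 7], and with graphical dependence in [8].

Closest to our work, Hebbar et al. [9] give algorithms for set cover, facility location and Steiner tree from a $p$-sample with $k$ adversarial errors. For Steiner tree their ratio is $O(\log(k/p))$, which grows in $k$ as ours does in $K$. Our law is tight for every covering problem, and it bounds information instead of counting errors. A budget of $K$ bits can shift the number of requests by order $\sqrt{nK}$. We do not match the bounds of [9] for small $p$.

**Prophet inequalities.** For one indivisible item with independent prices, the tight bound on $\mathbb E[\mathrm{ALG}/\mathrm{OPT}]$ is $1/e$ [10, 11]. This does not control $\mathbb E[\mathrm{OPT}/\mathrm{ALG}]$, the objective of [1]. Bruss and Ferguson [12] divide capital among record observations under nonlinear utilities in secretary-type models. The control problem behind Theorem 3 is close to theirs.

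**Techniques.** We use strict cost shares [13, 14], Talagrand's control by several points [15], pairing of samples with requests [16], and Poissonization [17]. Our entropy argument is related to conditional mutual information [18] and to averaging leave-one-out predictors over sample sizes [19]. The parameter $\Gamma$ below follows Rosenbaum's sensitivity model [20].

## 2 Online Algorithms with Nearly Exchangeable Predictions

The algorithm first sees a prediction $S=(s_1,\dots,s_n)$ and then serves $R=(r_1,\dots,r_n)$ online. The length $n$ is arbitrary. Let $\mathrm{ALG}$ be its cost or profit, averaged over its own coins. Its ratio $\mathrm{CR}(S,R)$ is $\mathrm{ALG}/\mathrm{OPT}(R)$ for costs and $\mathrm{OPT}(R)/\mathrm{ALG}$ for profits, with $0/0=1$. Both $\log$ and the relative entropy $\mathrm{KL}$ use base 2.

**Definition 1.** Fix pairs of requests $(z_{i,0},z_{i,1})$ for $i\in[n]$. Draw independent bits $\sigma_i$ with odds in $[1/\Gamma,\Gamma]$, and put $s_i=z_{i,\sigma_i}$ and $r_i=z_{i,1-\sigma_i}$. The resulting law of $(S,R)$ is *elementary*. A mixture of such laws is *$\Gamma$-balanced*.

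The 1-balanced laws are exactly those invariant under each swap $s_i\leftrightarrow r_i$.

### 2.1 Distributionally-Robust Competitive Analysis

The ambiguity set $\mathcal D_{K,\Gamma}$ contains every law $P$ with $\mathrm{KL}(P\|Q)\le K$ for some $\Gamma$-balanced $Q$. Following [1], let

$$\mathrm{DRCR}_{K,\Gamma}(A)=\sup_{P\in\mathcal D_{K,\Gamma}}\mathbb E_P[\mathrm{CR}(S,R)].$$

As in conformal inference, the expectation includes the calibration data. We omit $\Gamma$ when it is 1 and write $\mathrm{DRCR}^*(K)=\inf_A\mathrm{DRCR}_K(A)$. The set $\mathcal D_K$ includes the following situations.

- **A past instance.** Given a hidden variable, $S$ and $R$ are independent draws from one product law. Here $K=0$.
- **A misspecified forecast.** The law of $R$ has arbitrary correlations and relative entropy at most $K$ from a product forecast. The algorithm draws $S$ from the forecast.
- **A point prediction.** $S$ and $R$ are fixed and differ in at most $K$ positions.
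- **Selection.** An adversary picks one of $2^K$ draws from a 1-balanced law.

Independent draws from two product laws whose marginal probabilities agree within a factor $t$ are $t^2$-balanced.

We will use the standard variational inequality

$$\mathbb E_P f\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q2^f.\tag{1}$$

## 3 Online Covering Problems with UQ Prediction

**Problem statement.** There is a finite set $U$ of requests and a finite set $E$ of resources with additive cost $c$. We scale so that positive costs are at least 1. Each request is served by a nonempty, upward-closed family of resource sets. The null request $\bot\in U$ needs nothing. Purchases are irrevocable, and each request must be served on arrival. Examples include ski rental, set cover, Steiner forest, and facility location with connections treated as resources.

The optimum is monotone and subadditive in the request set. Let $b(r\mid F)$ be the cheapest cost of extending $F$ to serve $r$. It is nonincreasing in $F$.

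Let $\alpha=\mathrm{DRCR}^*(0)$. Let $\rho(k)$ be the best randomized competitive ratio, with no prediction and no additive constant, on sequences of at most $k$ requests. In particular $\rho(k)=1$ for $k\le1$. Splitting a sequence into blocks shows that, for integers $N\ge0$ and reals $K\ge0$,

$$\rho(2N)\le2\rho(N),\qquad \rho(N)\le\Big(1+\frac{3N}{K+1}\Big)\rho(K).\tag{2}$$

**Theorem 1.** *There is a universal constant $C$ such that, for every covering problem and every $K\ge0$,*

$$\max\{\alpha,\rho(K)\}\le\mathrm{DRCR}^*(K)\le C\,(\alpha+\rho(K)).$$

*A single algorithm attains the upper bound for all $K$.*

### 3.1 Warm-up: Exchangeable Predictions

We first extract a leave-one-out guarantee from any algorithm for $K=0$.

**Definition 2.** For $\lambda\ge1$, a *$\lambda$-learner* maps each request set $T$ to a random resource set $\mathcal L(T)$ that serves $T$ and satisfies

$$\mathbb E\,c(\mathcal L(T))\le\lambda\,\mathrm{OPT}(T),\qquad \sum_{x\in T}\mathbb E\,b\big(x\mid\mathcal L(T\setminus\{x\})\big)\le\lambda\,\mathrm{OPT}(T).$$

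List the non-null requests as $u_1,\dots,u_n$. A *random split* of $T$ puts each $u_i\in T$ at position $i$ of either $S$ or $R$, by an independent fair coin. All other entries are null.

**Lemma 1.** *Suppose an algorithm has expected cost at most $\xi\,\mathrm{OPT}(T)$ on a random split of every $T$, where $\xi\ge1$. Then a $2\xi$-learner exists. In particular, a $4\alpha$-learner exists.*

### 3.2 An Optimal Randomized Algorithm

Training on all of $S$ can be very costly, because a few predicted requests may cost much more than $\mathrm{OPT}(R)$. Removing them makes the training set depend on the whole sample. Algorithm 1 limits this dependence by subsampling.

**Algorithm 1: the plan $F_a$ for budget $a$.**

1. Find a smallest $O\subseteq[n]$ with $\mathrm{OPT}(\{s_i:i\notin O\})\le a$.
2. Put $s_i=\bot$ for $n<i\le8n$. Draw a uniformly random list $i_1,\dots,i_{4n}$ of distinct indices from $[8n]\setminus O$.
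3. Draw $j$ uniformly from $\{n+1,\dots,2n\}$.
4. Apply $\mathcal L$ to the requests at the first $j-1$ listed indices, and separately to those at the last $j-1$. Return the union $F_a$ of the two outputs.

We will show that, at the right budget, $F_a$ makes all but $O(K+1)$ requests cheap in total. Algorithm 2 searches online for this budget and for the exceptional requests.

It runs in *phases*, each divided into *stages*. Let $k_h$ be the largest integer $k\le2n$ with $\rho(k)\le2^h$. A stage $(v,h)$ has threshold $\tau=2^hv/k_h$, charge $2^{h+1}v$, and initial load zero. It owns a fresh copy of an optimal algorithm for $k_h$ requests.

**Algorithm 2: online covering.** Serve requests for free while the optimum is zero. Then run phases $a=1,2,4,\dots$. Phase $a$ buys an independently drawn plan $F_a$ and handles each request $r_t$ as follows.

1. Let $b_t=b(r_t\mid F_1\cup F_2\cup F_4\cup\dots\cup F_a)$. Let $v$ be the least power of two that is at least $\mathrm{OPT}(r_1,\dots,r_t)$.
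2. If the phase is new or $v$ has changed, open stage $(v,0)$. Otherwise, if adding $\min\{b_t,\tau\}$ would raise the current load above $2^hv$, open stage $(v,h+1)$.
3. If that opening would raise the total charge of the phase above $\lambda a$, cancel it and pass $r_t$ to the next phase.
4. Otherwise add $\min\{b_t,\tau\}$ to the load of the current stage. If $b_t\le\tau$, serve $r_t$ at price $b_t$. If not, give it to the stage's own algorithm.

**Theorem 2.** *With any $\lambda$-learner, Algorithm 2 satisfies*

$$\mathrm{DRCR}_{K,\Gamma}=O\big(\Gamma^2(\lambda+\rho(K))\big)$$

*for all $K\ge0$ and $\Gamma\ge1$ simultaneously. This remains true if an adversary who sees $(S,R)$ chooses the arrival order.*

**Proof of Theorem 1.** The upper bound follows from Lemma 1 and Theorem 2. Since $\mathcal D_0\subseteq\mathcal D_K$, we have $\mathrm{DRCR}^*(K)\ge\alpha$. The set $\mathcal D_K$ also contains every point mass with a null prediction and an input of length $\lfloor K\rfloor$. Hence $\mathrm{DRCR}^*(K)\ge\rho(K)$. ∎

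**Corollary 1.** *Let $K\ge4$. In the worst case over graphs or metrics, the optimal DRCR is $\Theta(\log K)$ for Steiner tree and Steiner forest, and $\Theta(\log K/\log\log K)$ for metric facility location. Polynomial-time algorithms attain these bounds. For set cover, $\mathrm{DRCR}^*(K)=O(\log|U|+\log|E|\log K)$.*

## 4 Online Search Problem with UQ Prediction

**Problem statement.** A seller holds one divisible unit and sees prices $r_1,\dots,r_n\in[m,M]$. Sales are irrevocable, and any remainder is sold at the last price. The optimum is $V=\max_i r_i$. A *record* is a price strictly above all earlier ones. Let $L=\lfloor\log(M/m)\rfloor\ge1$.

### 4.1 Warm-up: Independent Prices

Suppose the prediction is the distribution function $\Phi$ of the critical value $V$. Consider the following rule.

> At each record $r$, sell the fraction $\varphi\in[0,1]$ of the remaining stock that solves $\varphi e^{1-\varphi}=\sqrt{\Phi(r)}$.

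This is the case $p=1$ of a family of rules defined in Appendix B.1. Write $H_p=\int_0^1\frac{1-t^p}{1-t}\,dt$.

**Theorem 3.** *Let the prices be independent with continuous laws, and let $p>0$. An algorithm that knows only $\Phi$ achieves*

$$\mathbb E\big[(\mathrm{OPT}/\mathrm{ALG})^p\big]\le e^{(p+1)H_p}.$$

*In particular, its expected ratio for $p=1$ is at most $e^2$. No smaller constant holds for all $n$ and $M/m$, even if the law of every price is known.*

### 4.2 An Optimal Rank-Based Algorithm

We return to a prediction $S$ of quality $K$. Let $\tau_k$ be the $k$-th largest entry of $S$, with $\tau_k=m$ if $k>n$. We combine two kinds of rules.

- *Rule $k$* sells $1/(8k)$ of its stock at each of the first $8k$ records that are at least $\tau_k$.
- The *worst-case rule* sells $1/(L+1)$ of its stock at the first price that is at least $2^im$, for each $i=0,\dots,L$. Its ratio is at most $4L$.

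**Algorithm 3: online search.**

1. If $K\ge L$, use only the worst-case rule.
2. Otherwise let $k_0$ be the least power of two that is at least $\max\{1,K\}$. Put $k_j=2^jk_0$, and let $J\ge0$ be least with $k_J\ge L$.
3. Give stock $\frac14\big(2^{-j}+\frac1{J+1}\big)$ to rule $k_j$ for $0\le j\le J$, and stock $\frac14$ to the worst-case rule.

**Theorem 4.** *For online search,*

$$\mathrm{DRCR}^*(K)=\Theta\Big(1+\sum_{j=1}^L\min\{1,K/j\}\Big),$$

*and Algorithm 3 attains this bound. Every algorithm that is not given $K$ exceeds it by a factor $\Omega(\log\log L)$ for some $K$.*

Here $\alpha+\rho(1)=O(1)$ while $\mathrm{DRCR}^*(1)=\Theta(\log L)$. Thus Theorem 1 does not extend to online search.

## 5 Concluding Remarks

For covering problems, the exchangeable optimum and the classical worst-case ratios determine the entire DRCR curve. The quality of the prediction limits what is achievable, but telling it to the algorithm gains only a constant factor. For online search, that gain is unbounded.

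Except for Theorem 3, our results hold up to constants, so they do not refine the exact ski-rental ratios of [1]. We have not determined the best dependence on $\Gamma$, or a law covering all packing problems.

## Appendix A. Technical Proofs for Online Covering

### A.1 Proof of Lemma 1

Run the algorithm on a random split of $T$. Let $\mathcal L(T)$ consist of its purchases together with an optimal solution for $T$. The expected cost is at most $(\xi+1)\mathrm{OPT}(T)$.

Fix $u_i\in T$ and condition on its being placed in $R$. The prediction and the first $i-1$ requests then have the same law as in a split of $T\setminus\{u_i\}$. In that run, the purchases made before step $i$ are contained in $\mathcal L(T\setminus\{u_i\})$. So, in the run for $T$, the expected payment at step $i$ is at least

$$\tfrac12\,\mathbb E\,b\big(u_i\mid\mathcal L(T\setminus\{u_i\})\big).$$

Summing over $i$ proves the first claim.

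A random split is 1-balanced and has $\mathrm{OPT}(R)\le\mathrm{OPT}(T)$. An algorithm with $\mathrm{DRCR}_0\le2\alpha$ therefore meets the hypothesis with $\xi=2\alpha$. ∎

### A.2 Three Auxiliary Lemmas

The first lemma shows that one good plan suffices.

**Lemma 2.** *Fix $(S,R)$ with $\mathrm{OPT}(R)>0$, an arrival order, and a power of two $a\ge1$. Let $B\subseteq[n]$ be any random set, possibly depending on the coins of the plans. Put $G=\sum_{i\notin B}b(r_i\mid F_a)$. Then Algorithm 2 satisfies*

$$\mathrm{ALG}\le6\lambda a+192\,\mathbb EG+768\,\mathbb E\rho(|B|)\cdot\mathrm{OPT}(R).$$

**Proof.** Draw all plans in advance. Together with $R$, they determine the stages and the routing of requests.

The load of a stage never exceeds $2^hv$. Its first request fits because $\tau\le2^hv$. So the stage pays at most $2^hv$ directly. It passes at most $k_h$ requests to its own algorithm, and their optimum is at most $v$. Given the plans, its expected cost is therefore at most its charge.

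Whether phase $a'$ is reached depends only on earlier plans. Given that it is reached, $F_{a'}$ costs at most $2\lambda a'$ in expectation, and the charges total at most $\lambda a'$. If $a_{\rm last}$ is the last phase, then

$$\mathrm{ALG}\le6\lambda\,\mathbb E\,a_{\rm last}.\tag{3}$$

Put $N=|B|$ and fix a phase $a'\ge a$. Let $G_v$ be the total price $b_t$ of the requests outside $B$ that this phase examines at scale $v$. Then $\sum_vG_v\le G$.

If the algorithm tries to move from stage $(v,h)$ to $(v,h+1)$, then $G_v+N\tau>2^hv$. Hence $2^hv<2G_v$ or $k_h<2N$. In the second case, $2N\le2n$ and the maximality of $k_h$ give $2^h<\rho(2N)\le2\rho(N)$. Thus every stage $(v,h')$ that the phase tries to open, including one with $h'=0$, satisfies

$$2^{h'}v\le4G_v+4\rho(N)v.$$

The attempted charges at scale $v$ total at most four times the right side. The scales are distinct powers of two below $2\,\mathrm{OPT}(R)$. So all attempted charges of the phase total at most

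$$X=16G+64\rho(N)\,\mathrm{OPT}(R).$$

A phase with $a'\ge a$ and $\lambda a'\ge X$ is therefore never abandoned. This gives $a_{\rm last}\le\max\{a,2X/\lambda\}$, which we substitute in (3). ∎

The next lemma adapts Talagrand's control by several points [15], and its proof, to two measures.

**Lemma 3.** *Let $\Gamma$ be a positive integer and $q=2\Gamma$. Let $\mu,\bar\mu$ be product measures of full support on $\{0,1\}^n$ with $\bar\mu_i\le\Gamma\mu_i$ for all $i$. For nonempty sets $A_1,\dots,A_q$, define*

$$f(x)=\min_{y^1\in A_1,\dots,y^q\in A_q}\big|\{i:x_i\notin\{y^1_i,\dots,y^q_i\}\}\big|.$$

*Then $\mathbb E_{\bar\mu}2^f\le\prod_l\mu(A_l)^{-1}$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $A_l'$ be the projection of $A_l$ to the first $n-1$ coordinates, and $A_l(\omega)$ its section at last coordinate $\omega$. Write $\mu'$ for the marginal on the first $n-1$ coordinates, and put

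$$u(\omega)=\max_l\ \mu'(A_l(\omega))/\mu'(A_l')\in[0,1].$$

Suppose $x_n=\omega$. We may give up the last coordinate and use all the projections. Alternatively, we may match it by replacing one projection with its section. By induction, the conditional expectation of $2^f$ is at most $\min\{2,1/u(\omega)\}\prod_l\mu'(A_l')^{-1}$.

On $[0,1]$ we have $\min\{2,1/u\}\le1+2(1-u)$. With $w=\mathbb E_{\mu_n}u$, this gives

$$\mathbb E_{\bar\mu_n}\min\{2,1/u\}\le1+q(1-w)\le w^{-q}.$$

Finally, $w\ge\mu(A_l)/\mu'(A_l')$ for every $l$, which completes the induction. ∎

The third lemma converts bits into exceptional requests.

**Lemma 4.** *Fix an elementary $\Gamma$-balanced law whose bits have law $\mu$. Draw $\sigma$ from a law $\nu$ with $\mathrm{KL}(\nu\|\mu)\le k$, and run Algorithm 1. There is a random set $B\subseteq[n]$ such that*

$$\mathbb E\sum_{i\notin B}b(r_i\mid F_a)\le64\Gamma\lambda a,\qquad \mathbb E|B|\le160\Gamma\,(k+2\,\mathbb E|O|).$$

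**Proof.** Give each padded index the pair $(\bot,\bot)$ and an independent fair bit. Call the elements $x$ of $[8n]\times\{0,1\}$ *slots*, so that slot $x$ holds the request $z_x$. Put $y_t=(i_t,\sigma_{i_t})$.

*Step 1: the list carries little information.* In a reference experiment, the bits have law $\mu$, and the list is drawn independently from all of $[8n]$. A reference list avoids a fixed set of $o\le n$ indices with probability

$$\prod_{t<o}\frac{4n-t}{8n-t}\ge4^{-o}.$$

Given $\sigma$, the real list is a reference list conditioned to avoid $O$. So the real experiment has relative entropy at most $\Lambda=k+2\,\mathbb E|O|$ from the reference experiment.

Let $p_t$ and $\pi_t$ be the real and reference laws of $y_t$ given $y_{<t}$. Data processing and the chain rule give

$$\sum_t\mathbb E\,\mathrm{KL}(p_t\|\pi_t)\le\Lambda.\tag{4}$$

A slot is *available* at time $t$ if its index does not occur in $y_{<t}$. Every available slot has $\pi_t(x)\ge\varepsilon:=1/(16\Gamma n)$. Call it *light* if $p_t(x)<\pi_t(x)/2$, and *heavy* otherwise.

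*Step 2: few slots are light.* We have $\mathrm{KL}(p_t\|\pi_t)=\sum_x\pi_t(x)\,\psi(p_t(x)/\pi_t(x))$, where $\psi(s)=(s\ln s-s+1)/\ln2$. This function is nonnegative and exceeds $1/5$ on $[0,1/2]$. So at most $5\,\mathrm{KL}(p_t\|\pi_t)/\varepsilon$ slots are light at time $t$.

The time $j$ is independent of the list and the bits, and is uniform on $n$ values. By (4), the expected number of light slots at time $j$ is at most $80\Gamma\Lambda$.

*Step 3: heavy slots are cheap.* Let $F'=\mathcal L(\{s_{i_1},\dots,s_{i_{j-1}}\})$. The input of the learner is determined by $y_{<j}$, and its coins are independent. So, given $j$, $y_{<j}$ and $F'$, the slot $y_j$ has law $p_j$. Consequently

$$\mathbb E\sum_{x\text{ heavy}}b(z_x\mid F')\le\frac2\varepsilon\,\mathbb E\,b(s_{i_j}\mid F').$$

Now condition on $\sigma$, $j$ and the set $\{i_1,\dots,i_j\}$. The index $i_j$ is uniform in this set, and the corresponding requests have optimum at most $a$. A request that occurs twice among them contributes zero, because the learner serves its input. Definition 2 therefore gives $\mathbb E\,b(s_{i_j}\mid F')\le\lambda a/n$. The heavy slots cost at most $32\Gamma\lambda a$ in expectation.

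*Step 4: every request is accounted for.* Given $\sigma$, the reversed list has the same law as the list. So Steps 2 and 3 also apply to the second training set.

The two training sets use disjoint indices. Hence the slot $(i,1-\sigma_i)$, which holds $r_i$, is available for at least one of them. Put $i$ in $B$ if this slot is heavy for neither. Adding the bounds for the two directions proves the lemma. ∎

### A.3 Proof of Theorem 2

Round $\Gamma$ up to an integer. We take $\mathrm{CR}(S,R)$ to be the ratio under the worst arrival order. We claim that, for a universal $C_0$, every $\Gamma$-balanced $Q$ and every $K\ge0$ satisfy

$$Q\big[\mathrm{CR}>C_0\Gamma^2(\lambda+\rho(K))\big]\le2^{-K}.\tag{5}$$

It suffices to treat an elementary $Q$, whose bits have law $\mu$. Let $\mathcal E\subseteq\{0,1\}^n$ be the event in (5), and suppose $\mu(\mathcal E)>2^{-K}$. The ratio is 1 when the optimum is zero, so $\mathrm{OPT}(R)\ge1$ on $\mathcal E$.

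Let $v\ge1$ be a median of $\mathrm{OPT}(R)$ given $\mathcal E$, and put $k=K+1$. Both

$$\mathcal E^-=\mathcal E\cap\{\mathrm{OPT}(R)\le v\}\quad\text{and}\quad\mathcal E^+=\mathcal E\cap\{\mathrm{OPT}(R)\ge v\}$$

have measure at least $2^{-k}$. Let $\nu=\mu(\cdot\mid\mathcal E^+)$, so that $\mathrm{KL}(\nu\|\mu)\le k$. We use $\mathcal E^-$ to show that the algorithm does well on average under $\nu$.

Apply Lemma 3 with every $A_l=\mathcal E^-$, taking $\bar\mu$ to be the law of $\mathbf1-\sigma$ for $\sigma\sim\mu$. By (1),

$$\mathbb E_{\sigma\sim\nu}f(\mathbf1-\sigma)\le(q+1)k.$$

If $y_i=1-\sigma_i$, then the $i$-th real request under the bits $y$ equals the $i$-th predicted request under $\sigma$. So all but $f(\mathbf1-\sigma)$ entries of $S$ lie in the union of $q$ inputs, each with optimum at most $v$.

Let $a$ be the least power of two that is at least $qv$. Then $a<4\Gamma v$, and subadditivity gives $|O|\le f(\mathbf1-\sigma)$ at budget $a$. Lemma 4 now provides a set $B$ with

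$$\mathbb EG\le256\Gamma^2\lambda v,\qquad\mathbb E|B|\le1120\Gamma^2(K+1).$$

Apply Lemma 2 to each $\sigma\in\mathcal E^+$, divide by $\mathrm{OPT}(R)\ge v$, and average. By (2),

$$\mathbb E_\nu\mathrm{CR}\le24\Gamma\lambda+192\cdot256\,\Gamma^2\lambda+768(1+3360\Gamma^2)\rho(K).$$

For a large enough universal $C_0$, this contradicts $\mathcal E^+\subseteq\mathcal E$. This proves (5).

Now let $\mathrm{KL}(P\|Q)\le K$. Let $\kappa(S,R)$ be the least integer $t\ge0$ with $\mathrm{CR}\le C_0\Gamma^2(\lambda+\rho(t))$. By (5), $Q[\kappa>t]\le2^{-t}$, so $\mathbb E_Q2^{\kappa/2}<8$. Inequality (1) gives $\mathbb E_P\kappa\le2(K+3)$. Then (2) gives $\mathbb E_P\rho(\kappa)\le19\rho(K)$, and hence

$$\mathbb E_P\mathrm{CR}\le C_0\Gamma^2\big(\lambda+19\rho(K)\big).\qquad∎$$

### A.4 Proof of Corollary 1

**Learners.** An offline algorithm has *$\beta$-strict cost shares* if each $T$ has shares that total at most $\mathrm{OPT}(T)$, and extending the solution for $T\setminus\{x\}$ to serve $x$ costs at most $\beta$ times the share of $x$. Polynomial-time constant-factor approximations with $O(1)$-strict shares exist for Steiner tree and metric facility location [13] and for Steiner forest [14]. They are $O(1)$-learners.

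For set cover, [7, Theorem 1.3 and the remark ending Section 5] gives expected cost $O(\log(|E||U|))\,\mathrm{OPT}(T)$ on a random split. Lemma 1 then applies.

**Worst-case ratios.** In the worst case over graphs or metrics, $\rho(k)$ is $\Theta(\log k)$ for the Steiner problems [21, 22] and $\Theta(\log k/\log\log k)$ for facility location [23]. The upper bounds are attained in polynomial time. For set cover, $\rho(k)=O(\log|E|\log k)$ [24]. Theorems 1 and 2 give the stated ratios.

**Running time.** In Algorithm 2, replace $\rho$ by an explicit upper bound $\bar\rho$ of the same order, chosen nondecreasing with $\bar\rho(1)=1$ and $\bar\rho(k)/k$ nonincreasing. It satisfies (2). Compute $v$ from the running maximum of a constant-factor approximation to the optimum.

It remains to implement Step 1 of Algorithm 1. When requests may be left unserved for a penalty, the three problems have polynomial-time $\beta$-approximations with $\beta=O(1)$ [25, 26]. Run such an algorithm with penalty $a/(o+1)$ per entry, for each $o=0,\dots,n$. Among the outputs with resource cost at most $2\beta a$, choose one with the fewest unserved entries.

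If a smallest set $O$ has size $o$, the corresponding run has optimum at most $2a$. That run therefore qualifies, and it leaves at most $2\beta(o+1)$ entries unserved. These substitutions change only the constants in A.2 and A.3. ∎

## Appendix B. Technical Proofs for Online Search

### B.1 Proof of Theorem 3

**Upper bound.** For $\varphi\in[0,1]$, define

$$h(\varphi)=\int_0^\varphi\frac{1-(1-s)^p}{s}\,ds,\qquad u(\varphi)=\varphi^{p+1}e^{(p+1)(H_p-h(\varphi))}.$$

Then $h(1)=H_p$ and $du/u=(p+1)(1-\varphi)^p\,d\varphi/\varphi$. So $u$ is an increasing bijection of $[0,1]$, and we write $\varphi(u)$ for its inverse. At a record $r$, the algorithm sells the fraction $\varphi(\Phi(r))$ of its remaining stock.

Let $\Phi_i$ be the distribution function of $r_i$. Realize $r_i$ as the largest point of a Poisson process that has $-\ln\Phi_i(r)$ expected points above $r$, independently for each $i$. Since $\Phi=\prod_i\Phi_i$, the nonzero $\Phi$-values of all these points form a Poisson process on $(0,1)$ with intensity $ds/s$.

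The largest point $Y=\Phi(V)$ is uniform. Given $Y$, the other points form a Poisson process on $(0,Y)$ with the same intensity. They include every earlier record at which a sale occurs. Hence the amount $x$ sold at price $V$ is at least $\varphi(Y)\prod_s(1-\varphi(s))$, where $s$ ranges over the other points.

Since $\mathrm{OPT}/\mathrm{ALG}\le1/x$, it suffices to bound $\mathbb E\,x^{-p}$. The exponential formula for Poisson processes gives

$$
\begin{aligned}
\mathbb E\,x^{-p}&\le\int_0^1\varphi(u)^{-p}\exp\Big(\int_0^u\big((1-\varphi(s))^{-p}-1\big)\frac{ds}s\Big)du\\
&=\int_0^1\varphi(u)^{-p}e^{(p+1)h(\varphi(u))}du\\
&=e^{(p+1)H_p}\int_0^1(p+1)(1-\varphi)^p\,d\varphi=e^{(p+1)H_p}.
\end{aligned}
$$

**Lower bound.** Let $W$ be large. Independently, price $i$ is $W^i$ with probability $\varepsilon/(1+\varepsilon)$, which we call a success, and is 1 otherwise. We may replace a randomized algorithm by its expected sales $x_i$.

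If $i$ is the last success, the ratio is at least $1/(x_i+1/W)$. The amounts $y_i=(x_i+1/W)/(1+n/W)$ form an online allocation of one unit.

Let $C_i$ be the least value of $\mathbb E[y_{\rm last}^{-p}\,\mathbf1\{\text{a success occurs after }i\}]$ when one unit is available after time $i$. The $p$-th moment of the ratio is at least $(1+n/W)^{-p}C_0$, which tends to $C_0$ as $W\to\infty$.

Put $q_i=(1+\varepsilon)^{i-n}$, the probability of no success after $i$. By homogeneity,

$$(1+\varepsilon)C_{i-1}=C_i+\varepsilon\inf_{0<y<1}\big(q_iy^{-p}+C_i(1-y)^{-p}\big).$$

Write $\beta=1/(p+1)$, $g(z)=(1+z^\beta)^{1/\beta}$ and $z_i=C_i/q_i$. The infimum equals $q_ig(z_i)$, so

$$z_n=0,\qquad z_{i-1}=z_i+\varepsilon g(z_i).$$

Subadditivity of $z\mapsto z^\beta$ gives $g(z_{i-1})\le g(\varepsilon)g(z_i)$. Therefore $\Psi(z)=\int_0^zdy/g(y)$ grows by at least $\varepsilon/g(\varepsilon)$ at each step, and

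$$C_0\ge e^{-n\varepsilon}\,\Psi^{-1}\big(n\varepsilon/g(\varepsilon)\big).$$

Fix $z$, set $\varepsilon=\Psi(z)/n$, and let $n\to\infty$. The right side tends to $ze^{-\Psi(z)}$. With $t=z^\beta/(1+z^\beta)$, a substitution gives

$$\ln z-\Psi(z)=(p+1)\Big(\ln t+\int_0^t\frac{1-s^p}{1-s}\,ds\Big),$$

which tends to $(p+1)H_p$ as $z\to\infty$.

To make the laws continuous, multiply the prices by independent uniform factors in $[1,1+1/W]$. This changes any ratio by a factor of at most $1+1/W$. The extra independent randomness does not lower $C_0$. ∎

### B.2 Proof of Theorem 4

**Upper bound.** The case $K\ge L$ is immediate, so let $K<L$. Say that rule $k$ *succeeds* if $V\ge\tau_k$ and fewer than $8k$ prices exceed $\tau_k$. At most one record equals $\tau_k$, so a successful rule makes a sale at price $V$.

We first show that, under a 1-balanced $Q$, rule $k$ fails with probability at most $2^{1-k}$. It never fails if $k>n$. Otherwise fix the pairs and sort them by their maxima. There are two ways to fail.

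- Suppose $V<\tau_k$. Each of the top $k$ pairs then has distinct entries and puts the larger one in $S$. This has probability at most $2^{-k}$.
- Suppose at least $8k$ prices exceed $\tau_k$. The top $8k$ pairs then have maxima above $\tau_k$, so fewer than $k$ of them put their maximum in $S$. By Hoeffding's inequality, this has probability at most $e^{-9k/4}\le2^{-k}$.

Let $I$ be the first $j\le J$ for which rule $k_j$ succeeds, with $I=J+1$ if there is none. In both cases

$$\mathrm{CR}\le32Y,\qquad\text{where }Y=k_I\min\{2^I,J+1\}.$$

Put $f=Y\,\mathbf1\{I\ge1\}/(8(J+1))$. Then $f\le k_I/8$ and $Y\le k_I^2$. Using $2^f-1\le f2^f\ln2$, we obtain

$$\log\mathbb E_Q2^f\le\mathbb E_Q[f2^f]\le\frac1{8(J+1)}\sum_{j=0}^J2^{1-k_j}(2k_j)^2\,2^{k_j/4}=O\Big(\frac1{J+1}\Big).$$

By (1), every $P$ with $\mathrm{KL}(P\|Q)\le K$ satisfies

$$\mathbb E_PY\le k_0+8K(J+1)+O(1).$$

We have $k_0\le2\max\{1,K\}$ and $J\le1+\log(L/\max\{1,K\})$. So the right side is $O(1+\sum_{j\le L}\min\{1,K/j\})$.

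**Lower bound.** Take $n=L+1$ and $S=(m,\dots,m)$. For $1\le j\le L$, let

$$R_j=(2m,4m,\dots,2^jm,m,\dots,m).$$

The expected amount $x_i$ sold at price $2^im$ is the same for all $R_j$ with $j\ge i$, and $\sum_ix_i\le1$. Hence every algorithm satisfies

$$\sum_{j=1}^L\frac1{\mathrm{CR}(S,R_j)}\le\sum_{j=1}^L\Big(2^{-j}+\sum_{i\le j}2^{i-j}x_i\Big)\le3.\tag{6}$$

The point mass at $(S,R_j)$ lies in $\mathcal D_j$, and the one at $(S,S)$ lies in $\mathcal D_0$. Mix them with weight $\min\{1,K/j\}$ on the first. By convexity of relative entropy, the mixture lies in $\mathcal D_K$. Thus

$$\mathrm{DRCR}_K\ge\min\{1,K/j\}\,\mathrm{CR}(S,R_j).$$

Substituting in (6) gives $\mathrm{DRCR}_K\ge\frac13\sum_{j\le L}\min\{1,K/j\}$. Also $\mathrm{DRCR}_K\ge1$.

**Unknown quality.** Suppose one algorithm is within a factor $\gamma$ of $\mathrm{DRCR}^*(K)$ for every $K$. Taking $K=j$ gives $\mathrm{CR}(S,R_j)=O(\gamma j\log(2L/j))$. By (6),

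$$\gamma=\Omega\Big(\sum_{j=1}^L\frac1{j\log(2L/j)}\Big)=\Omega(\log\log L).\qquad∎$$
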